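# Decay rate and tolerance of the spectral stability test for a class of switched descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much a known spectral stability test guarantees, and how far it can be relaxed. The test concerns switching, with a continuous state, between a standard system of order $n$ and an index-one descriptor system related to it by a controllable and observable rank-one perturbation. Suppose that the eigenvalues of both modes lie in the unit disc and have real part at most $-\varepsilon$. For fixed $n\ge5$ and $\varepsilon\to0$, we show that the worst decay rate among pairs that pass the test is $\varepsilon^{2n/3+O(1)}$, where the $O(1)$ term is bounded independently of $n$. The test imposes a bound on the phase of a transfer function, and the amount by which this bound can always be exceeded without losing stability obeys the same law. The results carry over to the corresponding test for modes of indices one and two.

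## I. Introduction

The index of a descriptor model changes when a constraint is imposed or released, for example by a brake or an ideal switch. Sajja, Corless, Zeheb and Shorten [1] studied this situation for the system

$$E_{\sigma(t)}\dot x=A_{\sigma(t)}x,\qquad \sigma(t)\in\{1,2\},\quad x(t)\in\mathbb R^n,\tag{1}$$

where $x$ is continuous at switching times. Write $F_\ell=A_\ell^{-1}E_\ell$. Building on [2], they proved that (1) is globally uniformly exponentially stable (GUES) under the following conditions [1, Theorem 3].

- (a) Both modes are stable.
- (b) Mode 1 has index zero and mode 2 has index one.
- (c) $F_2=F_1-gh^T$ for vectors $g,h$, with $(F_1,g)$ controllable and $(F_1,h)$ observable.
- (d) Zero is a simple eigenvalue of $F_1F_2$, and no eigenvalue of $F_1F_2$ is real and negative.

We call (d) the *spectral test*. It says that $G=q/p$ is strictly positive real, where $p$ and $q$ are the monic characteristic polynomials of modes 1 and 2. Positive realness plays a similar role for switched differential equations in [3].

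Two questions remain. If both modes decay at a known rate and the test holds, how fast must (1) decay? And by how much may the test fail before stability can be lost? Frequency criteria for exponential stability, such as those in [4], certify a rate $\alpha$ by testing $G(s-\alpha)$, so the rate depends on the margin by which the criterion holds. Arguments based on non-strict Lyapunov functions and observability [5] need no margin, but they are qualitative.

We answer both questions in terms of the eigenvalues alone. Let $\mathcal S_n(\varepsilon)$ be the set of pairs that satisfy (a)–(c) and whose eigenvalues lie in

$$\Omega_\varepsilon=\{s:\ \operatorname{Re}s\le-\varepsilon,\ |s|\le1\}.$$

The bound $|s|\le 1$ only fixes the unit of time. We say that a pair passes the test *with tolerance* $\delta$ if

$$\operatorname{Re}G(i\omega)\ge-\delta\,|G(i\omega)|\qquad\text{for all real }\omega.\tag{2}$$

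Our results for $\mathcal S_n(\varepsilon)$ are as follows, with positive constants $c_n,C_n$ that depend only on $n$.

| | Guaranteed for $n\ge2$ (Theorem 1) | Cannot exceed, for $n\ge5$ and small $\varepsilon$ (Theorem 2) |
|---|---|---|
| Decay rate implied by (d) | $c_n\varepsilon^{2n/3+7}$ | $C_n\varepsilon^{2n/3-5/3}$ |
| Tolerance that implies GUES | $c_n\varepsilon^{2n/3+6}$ | $C_n\varepsilon^{2n/3-8/3}$ |

We know of no earlier bound of either kind. Theorem 1 also covers pairs that have no Lyapunov matrices in the sense of [1], as Example 3 shows. Its proof uses an uncertainty principle for the constraint force and the constrained variable, which are never nonzero at the same time.

## II. Preliminary Results

The *eigenvalues* of $(E,A)$ are the roots of $\det(sE-A)$, and the mode is *stable* if they have negative real parts. Its *index* is the size of the largest Jordan block of $A^{-1}E$ at zero. Switching signals have finitely many discontinuities in bounded intervals. A *solution* of (1) is a continuous function that satisfies (1) between them. The system is *GUES with rate* $\alpha>0$ if all solutions satisfy

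$$|x(t)|\le Me^{-\alpha(t-t_0)}|x(t_0)|,\qquad t\ge t_0,$$

where $M$ depends only on the pair.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mathbb R)$ and $L^1(\mathbb R)$, and $\hat u$ for the unitary Fourier transform. A function has *spectrum in* a set if its transform vanishes almost everywhere outside that set. With $D=-i\,d/dt$, the operator $\phi(D)$ multiplies $\hat u$ by $\phi$. Unless stated otherwise, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $n$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

### A. A feedback form

The first lemma restates (a)–(d) in terms of $G$. Calculations of this kind are known from [2].

**Lemma 1.** *Suppose that (a)–(c) hold, and let $A=F_1^{-1}$.*

*(i) There is a minimal realization $(A,b,c)$ of $G$ for which (1) reads*

$$\dot x=Ax+bu,\quad y=c^Tx,\qquad u=0\text{ in mode 1},\quad y=0\text{ in mode 2}.\tag{3}$$

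*Conversely, let $p,q$ be real, monic, coprime Hurwitz polynomials of degrees $n$ and $n-1$. Then every minimal realization of $q/p$ arises in this way.*

*(ii) Condition (d) holds if and only if $\operatorname{Re}G(i\omega)>0$ for all real $\omega$ and $\lim_{\omega\to\infty}\omega^2\operatorname{Re}G(i\omega)>0$.*

PROOF: Put $b=Ag$. The rank-one determinant formula gives

$$\frac{G(s)}{G(0)}=\frac{\det(I-sF_2)}{\det(I-sF_1)}=1+sh^T(I-sF_1)^{-1}g=1-h^Tb-h^TA(sI-A)^{-1}b.$$

Since $G(\infty)=0$, we have $h^Tb=1$. Take $c^T=-G(0)h^TA$. Minimality follows from (c). Mode 2 is $\dot x=Ax+bh^T\dot x$. This holds if and only if $\dot x=Ax+bu$ for some $u$ and $h^TAx=0$.

For the converse, take $F_1=A^{-1}$, $g=A^{-1}b$, $h^T=-c^TA^{-1}/G(0)$ and $(E_\ell,A_\ell)=(F_\ell,I)$. The same calculation gives $\det(I-sF_2)=q(s)/q(0)$. Hence zero is a simple eigenvalue of $F_2$, and (a)–(c) hold.

For (ii), the determinant formula also gives

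$$\det(I+\omega^2F_1F_2)=\det(I+\omega^2F_1^2)\bigl(1-\omega^2h^T(I+\omega^2F_1^2)^{-1}F_1g\bigr)=\frac{|p(i\omega)|^2}{p(0)^2}\,\frac{\operatorname{Re}G(i\omega)}{G(0)}.$$

Condition (d) says that this polynomial has degree $2n-2$ and no real root. Since $G(0)>0$, the claim follows. **Q.E.D.**

Along solutions we therefore have $uy=0$ and $u\dot y=0$ almost everywhere. The second identity will play the role of a Popov multiplier.

If the roots of $pq$ lie in $\Omega_\varepsilon$, then

$$|G'(s)/G(s)|\le \frac{2n}{\varepsilon+\operatorname{Re}s}\qquad\text{for }\operatorname{Re}s>-\varepsilon.\tag{4}$$

In this half-plane we use the branch of $\arg G$ that vanishes at $0$. It is bounded and harmonic. The *phase* $\theta(\omega)=\arg G(i\omega)$ is odd, and (2) says that $\cos\theta\ge-\delta$.

### B. Products of narrow-band signals

The next lemma says that if two narrow-band signals have a small product, then so do filtered versions of them. The idea of approximating such signals locally by exponential polynomials comes from work on uncertainty principles by Nazarov [6] and Kovrijkine [7].

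**Lemma 2.** *Let $N,m$ be positive integers, let $K\ge2$, and let $\phi,\psi\in C_c^\infty(\mathbb R)$. Suppose that $u,y\in L^2$ have spectrum in a subset of $[a-r,a+r]$ that is covered by $N$ intervals of radius $r/K$. Then*

$$\Bigl\|\phi\bigl(\tfrac{D-a}{r}\bigr)u\cdot\psi\bigl(\tfrac{D-a}{r}\bigr)y\Bigr\|_1\le C\bigl(\|uy\|_1+K^{-m}\|u\|\|y\|\bigr).$$

*The constant depends only on $N$, $m$, and bounds for the supports and finitely many derivatives of $\phi$ and $\psi$.*

PROOF: Implied constants in this proof have the dependence just stated. By modulation and scaling, assume $a=0$ and $r=1$. Choose $a_1,\dots,a_N\in[-1,1]$ so that each point of the spectrum is within $2/K$ of one of them. Put $\Pi(\omega)=\prod_l(\omega-a_l)^m$, of degree $M=Nm$, and

$$f_u=\Pi(D)u,\qquad J_u(t)=\bigl|(u,\dot u,\dots,u^{(M-1)})(t)\bigr|.$$

Then $\|f_u\|\lesssim K^{-m}\|u\|$ and $\|J_u\|\lesssim\|u\|$.

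Let $U_t$ solve $\Pi(D)U_t=0$ with the same initial data at $0$ as $u(t+\cdot)$. The companion matrix of this equation has bounded entries and imaginary eigenvalues. By its Schur form, its exponential at time $\tau$ is $O((1+|\tau|)^M)$. Variation of constants gives

$$|U_t(\tau)|\lesssim(1+|\tau|)^MJ_u(t),\qquad |u(t+\tau)-U_t(\tau)|\lesssim(1+|\tau|)^M\int_{|s|\le|\tau|}|f_u(t+s)|\,ds.$$

Integrating against the rapidly decreasing kernel of $\phi(D)$, we obtain

$$|\phi(D)u|\lesssim J_u+f_u^*,\qquad \sup_{0\le\tau\le1}|u(t+\tau)-U_t(\tau)|\lesssim f_u^*(t).$$

Here $f_u^*$ is the convolution of $|f_u|$ with a fixed integrable function, so $\|f_u^*\|\lesssim K^{-m}\|u\|$. Define $J_y$, $Y_t$ and $f_y^*$ in the same way, using $\psi$.

The product of two nonzero entire functions cannot vanish throughout $[0,1]$. The unit initial data and the points $a_l$ range over a compact set, so

$$J_u(t)J_y(t)\lesssim\int_0^1|U_tY_t|\,d\tau.$$

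Consequently,

$$|\phi(D)u\cdot\psi(D)y|(t)\lesssim\int_t^{t+1}|uy|+\bigl(J_uf_y^*+f_u^*J_y+f_u^*f_y^*\bigr)(t).$$

Integrate in $t$ and apply the Cauchy–Schwarz inequality. **Q.E.D.**

We end this section with the mechanism behind our results.

**Example 1 (An oscillator with a brake).** Let $\dot\xi=y$ and $\dot y=-\xi+u$, where $u$ is the force of a brake that may be applied when the velocity $y$ is zero. The free mode has frequencies $\pm1$ and the braked mode has frequency $0$. Release the mass from rest for a time $\pi$, hold it for a time $\pi$, and repeat. This manoeuvre is known as latching in wave-energy conversion [8].

The motion changes sign every $2\pi$, so its frequencies lie in $\mathbb Z+\frac12$. Damping that acts only near $0$ and $\pm1$ therefore affects both modes but hardly touches this motion. Sharing the order of the system among these three frequencies is what produces the factor $2/3$.

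## III. Main Results

### A. What the test guarantees

In Lemmas 3–6 we fix $n\ge2$ and assume that $\varepsilon\le\varepsilon_n$, where $\varepsilon_n\in(0,1)$ is sufficiently small in terms of $n$. The roots of $pq$ lie in $\Omega_\varepsilon$, and (2) holds with $\delta=\varepsilon^{2n/3+6}$. Put

$$N=2n-1,\qquad K=\varepsilon^{-1/(100n)},\qquad \eta=\varepsilon^{2n/3-1/6},\qquad \Delta=\frac{\varepsilon}{4nK},$$

$$\mathcal T=\{0\}\cup\{\omega:\cos\theta(\omega)=1/K\},\qquad \mathcal B=\{\omega:|\cos\theta(\omega)|\le\eta\}\cup\{\omega:|\omega|\ge K^2\}.$$

The set $\mathcal B$ contains the frequencies at which dissipation is too weak to be useful. Our aim is to show that a solution cannot concentrate there. We also use the real polynomial

$$W(\omega)=\operatorname{Re}\bigl(q(i\omega)\overline{p(i\omega)}\bigr)=|pq(i\omega)|\cos\theta(\omega),$$

which is nonzero and has degree less than $N$.

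**Lemma 3.**

*(i) The set $\mathcal T$ is symmetric and has at most $2N+1$ points. Moreover, $\Delta\le\max\mathcal T\lesssim K$ and $\operatorname{dist}(\mathcal B,\mathcal T)\ge\Delta$.*

*(ii) On each component of $\mathbb R\setminus\mathcal T$ that meets $\mathcal B$, we have $|\cos\theta|\le1/K$. In particular, $\sin\theta$ has constant sign there and $|\sin\theta|\ge1/2$.*

*(iii) $\varepsilon\lesssim(1+|\omega|)|G(i\omega)|\lesssim1/\varepsilon$ for all real $\omega$.*

*(iv) If $\omega\in\mathcal B$, $0<r\le K^2$ and $\operatorname{dist}(\omega,\mathcal T)\ge20r$, then $|G(i\omega')|\asymp|G(i\omega)|$ for $|\omega'-\omega|\le10r$.*

PROOF: The nonzero points of $\mathcal T$ solve $K^2W^2=|pq(i\omega)|^2$, a polynomial equation of degree $2N$. For $|\omega|\ge2$ we have $|G(i\omega)|\asymp1/|\omega|$ and $|\cos\theta|\lesssim1/|\omega|$. Hence $\max\mathcal T\lesssim K$, and $|\cos\theta|\le1/(2K)$ on $\mathcal B$. The rest of (i) follows from $\theta(0)=0$ and $|\theta'|\le2n/\varepsilon$. Part (ii) follows from continuity and $\delta\le1/K$.

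By (2) and continuity, $|\theta|\le(1+\delta)\pi/2$. By the maximum principle, $G^{1/(1+\delta)}$ maps the right half-plane into itself. The Schwarz–Pick lemma then gives

$$|G'(s)/G(s)|\le(1+\delta)/\operatorname{Re}s.$$

For $|\omega|\le2$ we have $|G(1+i\omega)|\asymp1$. Integrate the last bound from $1+i\omega$ to $\varepsilon+i\omega$, and use (4) from there to $i\omega$. Since $\varepsilon^{-\delta}\le2$, this proves (iii).

In (iv), part (ii) shows that $|\theta-\theta_0|\lesssim1/K$ within distance $20r$ of $\omega$, for one of the values $\theta_0=\pm\pi/2$. Differentiating the Poisson integral of $\theta-\theta_0$ gives, for $v>0$ and $|\omega'-\omega|\le10r$,

$$\Bigl|\frac{G'}{G}(v+i\omega')\Bigr|\lesssim\int\frac{|\theta(t)-\theta_0|}{v^2+(t-\omega')^2}\,dt\lesssim\frac1{Kv}+\frac1r.$$

Integrate along the path $i\omega\to r+i\omega\to r+i\omega'\to i\omega'$, using (4) on the horizontal segments where $v<\varepsilon$. The change in $\log|G|$ is $O(1+K^{-1}\log(K^2/\varepsilon))$, which is bounded. **Q.E.D.**

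The exponent $2n/3$ enters through the following lemma.

**Lemma 4.** *Fix $L\ge1$, and let $\varepsilon$ be sufficiently small in terms of $n$ and $L$. Suppose that $\tau_1,\tau_2\in\mathcal T$ and $d=|\tau_1-\tau_2|>0$. Then $\mathcal B\cap[\tau_1-Ld,\tau_1+Ld]$ is covered by $N$ intervals of radius $d/K$.*

PROOF: Implied constants here may also depend on $L$. The points $0,\pm\max\mathcal T$ are at least $d/2$ apart. One of them, which we call $\tau_3$, is therefore at least $d/4$ from both $\tau_1$ and $\tau_2$. For $k=1,2,3$ and each root $\lambda$ of $pq$, put

$$z_k=\frac{i(\tau_k-\tau_1)}d,\qquad z_\lambda=\frac{\lambda-i\tau_1}d,\qquad \chi_k(\lambda)=\frac{|z_\lambda-z_k|}{(1+|z_\lambda|)(1+|z_k|)}.$$

We first show that

$$\max_k\prod_\lambda\chi_k(\lambda)\gtrsim(\varepsilon/K)^{N/3},\tag{5}$$

where roots are counted with multiplicity.

The quantity $\chi_k(\lambda)$ is comparable to the chordal distance from $z_\lambda$ to $z_k$. The chordal distances between $z_1,z_2,z_3$ are bounded below by an absolute constant. Assign each root to a chordally nearest $z_k$, and let $N_k$ roots be assigned to $z_k$. Then $N_1+N_2+N_3=N$, and $\chi_k(\lambda)\gtrsim1$ unless $\lambda$ is assigned to $z_k$. For every root, $|z_\lambda-z_k|\ge\varepsilon/d$, so

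$$\chi_k(\lambda)\gtrsim\frac{\min(1,\varepsilon/d)}{(1+|z_k|)^2}.$$

If $d\le\varepsilon$, this proves (5) with $k=1$. Otherwise put $\Lambda=2\max(1,\max\mathcal T)\lesssim K$, and write $\varepsilon/d=(\varepsilon/\Lambda)^t$ with $0<t\le1$. Since $|z_1|,|z_2|\le1$ and $|z_3|\le\Lambda/d$, we have

$$\chi_1,\chi_2\gtrsim(\varepsilon/\Lambda)^t,\qquad \chi_3\gtrsim(\varepsilon/\Lambda)^{2-t}.$$

Now (5) follows from

$$\min\{tN_1,\ tN_2,\ (2-t)N_3\}\le\bigl(t^2(2-t)N_1N_2N_3\bigr)^{1/3}\le N/3.$$

Suppose that $|\omega-\tau_1|\le Ld$ and that $|\omega-\zeta|\ge d/K$ for every complex root $\zeta$ of $W$. Then $|\tau_k-\zeta|\lesssim K(1+|z_k|)|\omega-\zeta|$, and so

$$K^{-1}|pq(i\tau_k)|\le W(\tau_k)\lesssim\bigl(K(1+|z_k|)\bigr)^{N-1}|W(\omega)|.$$

Also $|pq(i\omega)|\lesssim\prod_\lambda d(1+|z_\lambda|)$. Dividing and using (5), we obtain

$$|\cos\theta(\omega)|\gtrsim K^{-N}(\varepsilon/K)^{N/3}=K^{-4N/3}\varepsilon^{-1/6}\,\eta.$$

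The factor multiplying $\eta$ tends to infinity as $\varepsilon\to0$. Since also $|\omega|\lesssim K$, we conclude that $\omega\notin\mathcal B$. **Q.E.D.**

To any $u\in L^2$ we associate

$$\hat y=G(i\omega)\hat u,\qquad d\nu=|G(i\omega)||\hat u|^2\,d\omega,\qquad V(u)=\int(1+|\omega|)\,d\nu.$$

By Plancherel's theorem and Lemma 3(iii), $V(u)$ is finite and

$$\int\bar uy\,dt=\int e^{i\theta}\,d\nu,\qquad \|u\|^2+\|y\|^2\lesssim V(u)/\varepsilon.\tag{6}$$

We also write $P(u)=\|uy\|_1+\varepsilon^4\|u\|\|y\|$. The next lemma is our uncertainty principle. Its essential feature is that the power of $\varepsilon$ lost does not grow with $n$.

**Lemma 5.** *If $u\in L^2$ has spectrum in $\mathcal B$, then*

$$V(u)\lesssim K^5\varepsilon^{-2}\Bigl(P(u)+\Bigl|\int\bar u\dot y\,dt\Bigr|\Bigr).$$

PROOF: Let $a\in\mathcal T$ and $0<R<\infty$, and suppose first that $u$ has spectrum in $\mathcal B\cap[a-R,a+R]$. Put

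$$\mu_k=\int\bar u\,(D-a)^ky\,dt=\int(\omega-a)^ke^{i\theta}\,d\nu.$$

We claim that

$$\nu(\mathbb R)\lesssim\Delta^{-2}\bigl(R^2P(u)+R|\mu_1|+|\mu_2|\bigr).\tag{7}$$

We use induction on the number of distinct positive distances between points of $\mathcal T$ that do not exceed $4R$. This number is bounded in terms of $n$, so the constant may grow at each step. We may assume $R\ge\Delta$, since otherwise $u=0$.

Let $\mathcal T'=\mathcal T\cap[a-2R,a+2R]$, and let $d\le4R$ be its diameter. By Lemma 3(ii), $\sin\theta$ has one sign on the part of the spectrum to the right of $\mathcal T'$, and one sign on the part to its left. Choose $k\in\{1,2\}$ so that $(\omega-a)^k\sin\theta$ has the same sign on both parts.

If $d<\Delta$, these two parts make up the whole spectrum. Then $\Delta^k\nu(\mathbb R)\le2|\mu_k|$, and (7) follows. This includes the base of the induction. From now on assume $d\ge\Delta$, and put

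$$S=P(u)+d^{-k}|\mu_k|.$$

*Step 1: frequencies far from $\mathcal T'$.* Let $\Gamma\ge40$ be a constant, to be chosen in terms of $n$. Consider the $N+1$ sets

$$\{\omega:\ r<|\omega-a|<\Gamma r\},\qquad r=2d(2\Gamma)^l,\quad l=0,\dots,N.$$

Apply Lemma 4 to the endpoints of $\mathcal T'$, with $L=(2\Gamma)^{N+1}+1$. Each of the resulting $N$ intervals meets at most one of these sets. Hence one set misses $\mathcal B$, and we fix its value of $r$. For small $\varepsilon$ we have $r\le K^2$.

Write $u=u_0+u_\infty$, with spectra in $|\omega-a|\le r$ and $|\omega-a|\ge\Gamma r$ respectively. Split $y$ in the same way, and put

$$X=\|u_0y_0\|_1,\qquad \nu_\infty=\nu\{|\omega-a|>r\}.$$

Let $\Phi$ be smooth, equal to one on $[-2,2]$, and supported in $[-3,3]$. The filter $\Phi(D/r)$ is bounded on $L^1$, uniformly in $r$. It preserves $\bar u_0y_0$ and removes the two cross terms of $\bar uy$. Thus

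$$\bar u_0y_0=\Phi(D/r)(\bar uy)-\Phi(D/r)(\bar u_\infty y_\infty).$$

Cut $u_\infty$ and $y_\infty$ into pieces $u^l,y^l$ with spectrum in $[lr,(l+1)r)$, and let $\nu^l$ be the corresponding masses. Only products $\bar u^ly^{l'}$ with $|l-l'|\le4$ survive the filter.

A frequency of $u_\infty$ is at least $\Gamma r-d\ge20r$ from $\mathcal T'$. If such a frequency exists, then $R\ge\Gamma r$, so it is also at least $20r$ from the rest of $\mathcal T$. Lemma 3(iv) now gives $\|u^l\|\|y^{l'}\|\lesssim(\nu^l\nu^{l'})^{1/2}$ for the surviving products. Summing them, we obtain

$$X\le C\bigl(P(u)+\nu_\infty\bigr).\tag{8}$$

Next we use the choice of $k$, and then apply Lemma 2 to $u_0,y_0$ with $m=400n$, so that $K^{-m}=\varepsilon^4$. This gives

$$(\Gamma r)^k\nu_\infty\le\int_{|\omega-a|>r}|\omega-a|^k\,d\nu\le2|\mu_k|+2\|u_0\,(D-a)^ky_0\|_1\le2|\mu_k|+Cr^k\bigl(X+P(u)\bigr).\tag{9}$$

The constants in (8) and (9) do not depend on $\Gamma$. Substitute (9) into (8), and fix $\Gamma$ so large that the coefficient of $X$ on the right is at most $1/2$. Then $r\asymp d$, and

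$$X\lesssim S,\qquad \nu_\infty\lesssim S,\qquad \int_{|\omega-a|>r}|\omega-a|^k\,d\nu\lesssim d^kS.\tag{10}$$

*Step 2: the remaining frequencies.* Cover $[a-r,a+r]$ by a bounded number of intervals $[a'-\rho/2,a'+\rho/2]$, each of one of two types:

1. $\operatorname{dist}(a',\mathcal T)\ge d/10$ and $\rho=d/20$;
2. $a'\in\mathcal T$ and $\rho=d/5$.

Let $0\le\phi\le1$ be smooth, equal to one on $[-\frac12,\frac12]$, and supported in $[-1,1]$. For each interval put $u'=\phi((D-a')/\rho)u_0$, with associated $y'$ and $\nu'$. Since $\rho\asymp r$, Lemma 2 and (10) give

$$P(u')+\rho^{-1}\|u'\,(D-a')y'\|_1+\rho^{-2}\|u'\,(D-a')^2y'\|_1\lesssim S.$$

For the first type, the spectrum of $u'$ lies in one component of $\mathbb R\setminus\mathcal T$. Hence $\nu'(\mathbb R)\le2\|u'y'\|_1\lesssim S$ by Lemma 3(ii).

For the second type, $4\rho<d\le4R$, so the induction hypothesis applies to $u'$ with centre $a'$ and radius $\rho$. It gives $\nu'(\mathbb R)\lesssim(d/\Delta)^2S$.

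Adding these bounds to (10), we obtain

$$\nu(\mathbb R)\lesssim(d/\Delta)^2S=\Delta^{-2}\bigl(d^2P(u)+d^{2-k}|\mu_k|\bigr).\tag{11}$$

This proves (7).

*Step 3: the whole line.* Now let $u$ have spectrum in $\mathcal B$, and take $a=0$ and $\mathcal T'=\mathcal T$. Then $\Delta\le d\lesssim K$. Because $\theta$ is odd we may take $k=1$, and $|\mu_1|=|\int\bar u\dot y\,dt|$ is finite. Steps 1 and 2 apply with $R=\infty$, using (7) for intervals of the second type. By (10) and (11),

$$V(u)\lesssim(1+r)\nu(\mathbb R)+dS\lesssim K^3\Delta^{-2}\bigl(P(u)+|\mu_1|\bigr).$$

This is the stated bound. **Q.E.D.**

**Lemma 6.** *There is a finite $M=M(n,\varepsilon)$ such that, for every $u\in L^2$,*

$$\|u\|^2\le M\bigl(\|uy\|_1+\|u\dot y\|_1\bigr).$$

PROOF: Put $Q=\|uy\|_1+\|u\dot y\|_1$. Write $u=u_1+u_2$, where $u_1$ has spectrum in $\mathcal B$ and $u_2$ has spectrum in its complement. Let $V=V(u)$ and $V_2=V(u_2)$. By (6),

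$$P(u_1)\lesssim Q+\varepsilon^{-1}\sqrt{VV_2}+\varepsilon^3V,\qquad \Bigl|\int\bar u_1\dot y_1\,dt\Bigr|\le Q+V_2.$$

Since $V=V(u_1)+V_2$, Lemma 5 gives

$$V\lesssim K^5\varepsilon^{-2}Q+K^5\varepsilon^{-3}\sqrt{VV_2}+K^5\varepsilon V.$$

The last term can be absorbed on the left. The inequality of arithmetic and geometric means then gives

$$V\lesssim K^5\varepsilon^{-2}Q+K^{10}\varepsilon^{-6}V_2.\tag{12}$$

Outside $\mathcal B$ we have $|\omega|<K^2$, and also $\cos\theta>\eta$ because $\delta\le\eta$. Therefore

$$\frac{\eta V_2}{2K^2}\le\int\cos\theta\,d\nu+\delta\nu(\mathbb R)\le Q+\delta V.$$

After substitution into (12), the coefficient of $V$ on the right is of order

$$K^{12}\varepsilon^{-6}\delta/\eta=K^{12}\varepsilon^{1/6},$$

which tends to zero. Thus $V$ is bounded by a multiple of $Q$, and (6) completes the proof. **Q.E.D.**

We can now prove our first main result.

**Theorem 1.** *For each $n\ge2$ there is a constant $c_n>0$ with the following property. Let $0<\varepsilon\le1$, and suppose that a pair in $\mathcal S_n(\varepsilon)$ satisfies (2) with $\delta=c_n\varepsilon^{2n/3+6}$. Then (1) is GUES with rate*

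$$\alpha=c_n\varepsilon^{2n/3+7}.$$

*In particular, this holds for every pair in $\mathcal S_n(\varepsilon)$ that satisfies (d).*

PROOF: Put $\varepsilon'=\varepsilon_n\varepsilon/2$ and take $c_n\le1/2$. The poles and zeros of $G(s-\alpha)$ lie in $\Omega_{\varepsilon'}$. By (4), its phase differs from that of $G$ by at most $4n\alpha/\varepsilon$. It therefore satisfies (2) with tolerance $(1+4n)c_n\varepsilon^{2n/3+6}$. For small $c_n$, Lemma 6 applies to $G(s-\alpha)$ with $\varepsilon'$ in place of $\varepsilon$.

Take a solution of (3) on $[0,T]$, and multiply $x,u,y$ by $e^{\alpha t}$ to obtain $\tilde x,\tilde u,\tilde y$. Then

$$\dot{\tilde x}=(A+\alpha I)\tilde x+b\tilde u.$$

Extend $\tilde u$ to $[-1,0]$ by the minimum-energy control that steers $0$ to $x(0)$, and by zero outside $[-1,T]$. Extend $\tilde x$ and $\tilde y$ accordingly.

The products $\tilde u\tilde y$ and $\tilde u\dot{\tilde y}$ vanish almost everywhere outside $[-1,0]$. Lemma 6 therefore gives $\|\tilde u\|\le M_1|x(0)|$. Since $A+\alpha I$ is Hurwitz, $|\tilde x(T)|\le M_2\|\tilde u\|$. The constants $M_1,M_2$ do not depend on $T$ or on the solution, and

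$$|x(T)|\le M_1M_2e^{-\alpha T}|x(0)|.$$

**Q.E.D.**

### B. What the test cannot guarantee

We now add frequency-selective damping to Example 1.

**Theorem 2.** *Let $n\ge5$ and $j=\lfloor(n-2)/3\rfloor$. There is a constant $C_n$ such that the following hold for all sufficiently small $\varepsilon>0$.*

*(i) Some pair in $\mathcal S_n(\varepsilon)$ satisfies (d) and has a nonzero solution with*

$$x(t+4\pi)=-e^{-4\pi\alpha}x(t),\qquad 0<\alpha\le C_n\varepsilon^{2j+1}\le C_n\varepsilon^{2n/3-5/3}.$$

*(ii) Some pair in $\mathcal S_n(\varepsilon)$ satisfies (2) with $\delta=C_n\varepsilon^{2j}\le C_n\varepsilon^{2n/3-8/3}$ and has an exponentially growing solution.*

PROOF: *Step 1: the pair.* For $m\ge1$, take the principal part of $(1-\xi^2)^{-m}$ at $\xi=-1$. Its coefficients are positive. Divide it by its residue and call the result $Z_m$. Then $Z_m$ has a pole of order $m$ at $-1$, and $\xi Z_m(\xi)\to1$ at infinity. By symmetry,

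$$Z_m(\xi)+Z_m(-\xi)=\frac{2\kappa_m}{(1-\xi^2)^m},\qquad \kappa_m>0.\tag{13}$$

Thus $\operatorname{Re}Z_m>0$ on the imaginary axis, and hence on the closed right half-plane. It follows that the $m-1$ zeros of $Z_m$ and the $m+1$ zeros of $\xi+Z_m(\xi)$ have negative real parts.

Put $k=n-2j-1$, so that $k\ge j+1\ge2$. For small $\gamma>0$ define

$$H(s)=s+\gamma^{2j+1}+\frac1\gamma Z_k\Bigl(\frac s\gamma\Bigr)+\gamma Z_j\Bigl(\frac{s^2+1}{\gamma s}\Bigr),\qquad G=\frac1H.\tag{14}$$

The last two terms of $H$ are strictly proper. We have $H=p/q$, where

$$q=(s+\gamma)^k(s^2+\gamma s+1)^j$$

has degree $n-1$ and $p$ is monic of degree $n$. These polynomials are coprime because each pole has full order. Their coefficients are polynomials in $\gamma$, and at $\gamma=0$ their quotient is $s+1/s$.

By (13) and $k\ge2$, we have $Z_k(\xi)=1/\xi+O(\xi^{-3})$ at infinity. Consequently, as $\gamma\to0$,

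$$\gamma H(\gamma\xi)\to Z_k(\xi),\qquad \gamma^{-1}H(\pm i+\gamma\xi/2)\to\xi+Z_j(\xi),$$

locally uniformly away from $\xi=-1$. Hurwitz's theorem locates $(k-1)+2(j+1)=n$ roots of $p$. Hence there is $a_n>0$ such that, for small $\gamma$, all roots of $pq$ satisfy

$$\operatorname{Re}\lambda\le-a_n\gamma,\qquad|\lambda|\le2.\tag{15}$$

Equation (13) also gives

$$\operatorname{Re}H(i\omega)=\gamma^{2j+1}+\frac{\kappa_k\gamma^{2k-1}}{(\gamma^2+\omega^2)^k}+\frac{\kappa_j\gamma^{2j+1}\omega^{2j}}{\bigl(\gamma^2\omega^2+(\omega^2-1)^2\bigr)^j}.\tag{16}$$

This is positive, and $\omega^2\operatorname{Re}G(i\omega)\to\gamma^{2j+1}$. By Lemma 1, $G$ defines a pair satisfying (a)–(d).

*Step 2: an exact switched solution.* Write

$$H(s)=s+\gamma^{2j+1}+w^T(sI-B)^{-1}v,$$

where $(B,v)$ is the controllable companion pair of $q$. The entries of $B$ and $w$ are polynomials in $\gamma$. For $\gamma>0$, a minimal realization of $G$ with state $x=(y,z)$ is

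$$\dot y=-\gamma^{2j+1}y-w^Tz+u,\qquad \dot z=Bz+vy.$$

Start at $(0,z)$ and follow mode 1 for a time $T$. Call the resulting first coordinate $y_T$ and replace it by zero. Then follow mode 2 for a time $2\pi-T$. The final state has the form $(0,M(T,\gamma)z)$, where the matrix $M$ is analytic in $(T,\gamma)$. This path is a continuous solution precisely when $y_T=0$.

At $\gamma=0$ we have $w^T(sI-B)^{-1}v=1/s$. By controllability, $w^Tv=1$ and $w^TB=0$. Thus $(w^Tz,y)$ is the oscillator of Example 1, and

$$w^TM(T,0)=(\cos T)\,w^T,\qquad y_T=-(w^Tz)\sin T.$$

On $\ker w^T$, the matrix $M(T,0)$ acts as $e^{2\pi B}$. All eigenvalues of $e^{2\pi B}$ equal one, because those of $B$ are $0$ and $\pm i$. So $-1$ is a simple eigenvalue of $M(\pi,0)$, with an eigenvector outside $\ker w^T$.

Near $(\pi,0)$ this eigenvalue continues analytically as a real eigenvalue $-e^{-2\pi\beta}$, with a real eigenvector normalized by $w^Tz=1$. For this eigenvector, $y_T=-\sin T$ when $\gamma=0$. The implicit function theorem gives $T(\gamma)\to\pi$ for which $y_T=0$. Repeating the cycle gives a solution with

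$$x(t+2\pi)=-e^{-2\pi\beta}x(t),\qquad \beta\to0\text{ as }\gamma\to0.$$

Its output is not identically zero, since $\dot y(0^+)=-1$.

*Step 3: its decay rate.* The functions $e^{\beta t}u$ and $e^{\beta t}y$ have Fourier series with frequencies $\omega\in\mathbb Z+\frac12$. Their coefficients satisfy $u_\omega=H(i\omega-\beta)y_\omega$. Since $uy=0$, Parseval's identity gives

$$\sum_{\omega\in\mathbb Z+1/2}\operatorname{Re}H(i\omega-\beta)\,|y_\omega|^2=0.\tag{17}$$

As $\gamma\to0$, the function $H(s)-s-1/s$ tends to zero uniformly outside any fixed neighbourhood of $\{0,\pm i\}$. Hence $H'=1+\omega^{-2}+o(1)$ on the segment from $i\omega$ to $i\omega-\beta$, uniformly over these frequencies. It follows that

$$\operatorname{Re}H(i\omega-\beta)=\operatorname{Re}H(i\omega)-\beta m_\omega,\qquad \tfrac12\le m_\omega\le6.$$

By (16) and $2k-1\ge2j+1$, we have $0<\operatorname{Re}H(i\omega)\lesssim\gamma^{2j+1}$ at all these frequencies. Equation (17) now gives

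$$0<\beta\lesssim\gamma^{2j+1}.$$

*Step 4: scaling and shifting.* Take $\gamma=4\varepsilon/a_n$ and slow down time by a factor of two. By (15), the eigenvalues then lie in $\Omega_{2\varepsilon}$. Condition (d) is preserved, and (i) holds with $\alpha=\beta/2$.

For (ii), replace the matrix $A$ of this scaled pair by $A+2\alpha I$ in (3). For small $\varepsilon$ we have $2\alpha\le\varepsilon$, so the eigenvalues remain in $\Omega_\varepsilon$. By (4), the phase changes by at most $4n\alpha/\varepsilon\lesssim\varepsilon^{2j}$. The solution from (i) is multiplied by $e^{2\alpha t}$, and now grows at rate $\alpha$. **Q.E.D.**

**Comment 1.** The bound on the moduli of the eigenvalues cannot be dropped from Theorem 1. Speed up the pairs of Theorem 2(i) by a factor $1/\varepsilon$. Both modes then have all their eigenvalues in $\operatorname{Re}s\le-1$, and (d) still holds, but the switched decay rate tends to zero with $\varepsilon$.

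### C. Switching between index-one and index-two systems

Theorem 5 of [1] treats stable modes of indices one and two with full rank factorizations $E_\ell=X_\ell Y_\ell^T$ of the same rank. There $Y_\sigma^Tx$, instead of $x$, is required to be continuous. Conditions (c) and (d) are imposed on $\tilde E_\ell=Y_\ell^TA_\ell^{-1}X_\ell$ in place of $F_\ell$.

**Corollary 1.** *Theorems 1 and 2 hold for this class, with $n$ equal to the common rank of $E_1$ and $E_2$.*

PROOF: By the order reduction results of [9], restated in [1, Section III], the modes $(\tilde E_\ell,I)$ have indices zero and one. Their continuous switched solutions $z$ correspond to the original solutions through $z=Y_\sigma^Tx$ and $x=T_\sigma z$, for fixed matrices $T_1,T_2$. The eigenvalues are unchanged, since $\det(I-sA_\ell^{-1}E_\ell)=\det(I-s\tilde E_\ell)$. Hence Theorem 1 transfers.

For Theorem 2, start from its matrices $F_\ell$ and put

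$$A_\ell=I_{n+1},\qquad X_\ell=\begin{bmatrix}F_\ell\\h^T\end{bmatrix},\qquad Y_\ell=\begin{bmatrix}I_n\\0\end{bmatrix}.$$

Both $X_\ell$ have rank $n$, because $F_2+gh^T=F_1$ is invertible. The zero eigenvalue of $E_\ell$ has geometric multiplicity one and algebraic multiplicity $\ell$, so the indices are one and two. Finally, $\tilde E_\ell=F_\ell$. **Q.E.D.**

## IV. Numerical Examples

**Example 2 (Slow decay in dimension five).** For $n=5$ we have $Z_1=1/(1+\xi)$ and $Z_2=(\xi+2)/(1+\xi)^2$. Formula (14) becomes

$$\frac1{G(s)}=s+\gamma^3+\frac{s+2\gamma}{(s+\gamma)^2}+\frac{\gamma^2s}{s^2+\gamma s+1}.$$

For small $\gamma$ the pair passes the spectral test. The slowest eigenvalues of mode 1 have real part $-\gamma/4+o(\gamma)$, and those of mode 2 have real part $-\gamma/2$. Spending a time close to $\pi$ in each mode produces a solution whose decay rate is only $O(\gamma^3)$.

**Example 3 (A stable pair without Lyapunov matrices).** Let

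$$p=(s+1)^3,\qquad q=s^2+\tfrac1{17}s+\tfrac2{17}.$$

The pair belongs to $\mathcal S_3(1/34)$, and

$$W(\omega)=\tfrac2{17}(5\omega^2-1)^2,\qquad G(i/\sqrt5)=i\sqrt5/34.$$

Thus $-5$ is an eigenvalue of $F_1F_2$, and (d) fails. However, (2) holds with $\delta=0$, so the system is GUES by Theorem 1.

Theorem 1 of [1] asks for quadratic forms that decrease strictly along their respective modes and do not increase at switches. Here switching in either direction is possible at every point of $\ker c^T$, so the two forms would agree there. A single form $x^TPx$ would then decrease along both modes. Equivalently, $2x^TP(Ax+bu)$ would be negative definite on both $\{u=0\}$ and $\{y=\dot y=0\}$, where $\dot y=c^TAx+u$.

The projection lemma [10] states that if a symmetric matrix $\Psi$ is negative definite on $\ker U_1$ and on $\ker U_2$, then $\Psi+U_1^T\Theta U_2+U_2^T\Theta^TU_1<0$ for some $\Theta$. It provides real numbers $a_0,a_1$ with

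$$2x^TP(Ax+bu)<u(a_0y+a_1\dot y)\qquad\text{for }(x,u)\ne0.$$

Taking $x=0$ gives $a_1>0$. Evaluating the Hermitian extension at $u=1$ and $x=(i\omega I-A)^{-1}b$, with $\omega=1/\sqrt5$, gives

$$0<\operatorname{Re}\bigl((a_0+ia_1\omega)G(i\omega)\bigr)=-a_1/34.$$

This is a contradiction, so no such forms exist.

## V. Conclusions

We have determined the decay rate and the phase tolerance of the spectral test of [1], for fixed $n\ge5$ and eigenvalues in $\Omega_\varepsilon$. Both are $\varepsilon^{2n/3+O(1)}$ as $\varepsilon\to0$. The test thus yields a rate that does not depend on its margin, although in high dimension this rate can be far below that of either mode.

The exponents in our upper and lower bounds differ by less than nine, and the exact additive term remains open. We have not estimated $c_n$ and $C_n$, so the results do not cover fixed $\varepsilon$ with $n\to\infty$. Theorem 2(ii) limits uniform relaxations of the phase bound, and does not exclude tests that use further information about the pair.
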